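\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Rerandomization for quantile treatment effects without smoothness: sharp Berry--Esseen rates}
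\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han and Wang (2026) derived the finite-population limit law of the quantile treatment effect (QTE) estimator under rerandomization. Their theorem requires local outcome densities, excludes constant treatment effects, and gives no rate. We remove all three restrictions. We approximate the estimator by evaluating the two population quantile functions at levels perturbed by Gaussian and truncated Gaussian variables. The outcomes may be tied, discrete or irregularly spaced, subject only to a nondegeneracy condition on their ranks. The error bound is non-asymptotic and explicit in the covariates and the acceptance probability. For a fixed balance criterion and bounded covariates it is of order $n^{-1/2}$, and this order is attained. Under a weaker condition, which admits constant effects, the worst-case order is $n^{-1/4}$ up to logarithms. The earlier limit law follows by linearization, under fewer assumptions. We also give a confidence interval that needs no density estimate, is asymptotically valid uniformly over all potential outcomes, and is asymptotically no longer than the existing interval.
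\end{abstract}

\section{Introduction}

A single random assignment can leave two treatment arms with quite different covariates. Rerandomization with the Mahalanobis distance (ReM), proposed by \citet{MR12}, discards such assignments. For the difference in means, \citet{LDR18} showed that the limit law under ReM is the convolution of a Gaussian and a truncated Gaussian law. \citet{WL22} allowed the number of covariates to grow and the acceptance probability to vanish.

Quantile treatment effects (QTEs) describe parts of the outcome distribution that a mean can miss. \citet[Theorem 5]{HW26} proved that the difference of sample quantiles under ReM has a limit law of the same form. This is the closest earlier result, and we know of no later strengthening of it. Related recent work treats survival outcomes under rerandomization \citep{CL26}, quantiles of individual effects \citep{DL26}, and design-based quantile effects under interference, again through a smooth local approximation \citep{WWZ26}.

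The theorem of Han and Wang leaves three questions open. First, it assumes that each potential-outcome distribution is nearly linear around its quantile. This fails for counts, scores and heaped measurements. Second, it assumes that the two quantile indicators and the covariates have a nonsingular covariance matrix. This fails whenever treatment preserves ranks, so it excludes constant effects and the hypothesis of no effect. Third, its error is only shown to be $o(1)$.

We answer these questions with an approximating law that keeps the population quantile functions as they are. Our main result, Theorem~\ref{thm:main}, bounds its Kolmogorov error in finite samples. The order is $n^{-1/2}$ in the nonsingular case, and $n^{-1/4}\log^2 n$ under a weaker condition that allows rank preservation. Both exponents are sharp. Theorem~\ref{thm:limit} is an asymptotic version that contains the theorem of Han and Wang, and Corollary~\ref{cor:lin} gives a rate for their linear approximation.

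For one sample quantile of independent observations, the rate $n^{-1/2}$ is classical \citep{R74}, and so are nonlinear limit laws in irregular cases \citep{S52}. Those arguments rewrite an event about a quantile as an event about a single count. A difference of two dependent quantiles has no such reduction. The usual substitute, the representation of \citet{B66}, has a remainder of relative order $n^{-1/4}$. We instead condition on the population rank of the control quantile. The assignment then becomes exactly a stratified experiment, and the event of interest, including acceptance by ReM, becomes a convex constraint on a linear statistic.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:ranks} studies the ranks of the sample quantiles, and Section~\ref{sec:qte} studies the QTE estimator. Section~\ref{sec:ci} treats confidence intervals, Section~\ref{sec:ex} gives lower bounds, and Section~\ref{sec:disc} concludes. Proofs are in the Appendix.

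\section{Problem set up}\label{sec:setup}

\subsection{Finite population and quantile functions}

Unit $i\in\{1,\dots,n\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $X_i\in\R^K$, where $K=K_n\ge0$. For $z\in\{0,1\}$, let $\rho_z(i)$ be the rank of $Y_i(z)$ in the population, with ties broken by index. Let $y_z(1)\le\dots\le y_z(n)$ be the sorted values. The population quantile function is
\[
Q_z(s)=y_z(\lceil ns\rceil),\qquad s\in\R,
\]
where an index outside $\{1,\dots,n\}$ is moved to the nearest endpoint. Fix $\alpha\in(0,1)$, and put $m=\lceil n\alpha\rceil$, $q_z=Q_z(\alpha)$ and $\tau_\alpha=q_1-q_0$.

Let $Z_i\in\{0,1\}$ be the arm of unit $i$. Arm $z$ has $n_z=nr_z$ units, and $\hat Q_z$ is the quantile function of its observed outcomes. The estimator is
\[
\hat\tau_\alpha=\hat Q_1(\alpha)-\hat Q_0(\alpha).
\]
Throughout, $\min(r_1,r_0)\ge r_*$ for a fixed $r_*>0$. Unless stated otherwise, the positive constants $C,c$, and those implicit in finite-sample $O(\cdot)$ terms, depend only on $\alpha$ and $r_*$.

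\subsection{Complete randomization and rerandomization}

Under $\pr$, the treated set is uniform among sets of size $n_1$. This is the completely randomized experiment (CRE). For $v,v'\in\R^n$, write
\[
\langle v,v'\rangle=\frac1{n-1}\sum_i(v_i-\bar v)(v'_i-\bar v'),\qquad
|v|=\langle v,v\rangle^{1/2},\qquad
\sZ(v)=\frac{\sum_i(Z_i-r_1)v_i}{\sqrt{nr_1r_0}}.
\]
Then $\cov\{\sZ(v),\sZ(v')\}=\langle v,v'\rangle$. Let $\sG$ be the centered Gaussian linear process with the same covariance. For vector-valued $v_i$, these definitions apply coordinatewise.

We assume that the covariance matrix $S_{xx}$ of the covariates is nonsingular, and put
\[
x_i=S_{xx}^{-1/2}(X_i-\bar X),\qquad W=\sZ(x),\qquad W^*=\sG(x)\sim\cN(0,I_K).
\]
The Mahalanobis distance is $M=\|W\|^2$. ReM is the CRE conditioned on $\{M\le a_n\}$, an event assumed nonempty. Let $p_n=\pr(\chi^2_K\le a_n)>0$, and let $L_{K,a_n}$ have the law of $W_1^*$ given $\|W^*\|^2\le a_n$. Taking $a_n=\infty$ or $K=0$ gives the CRE, with $p_n=1$.

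\section{Non-asymptotic convergence of the quantile ranks}\label{sec:ranks}

Let $N_z(j)=\#\{i:Z_i=z,\ \rho_z(i)\le j\}$ and $T_z=\min\{j:N_z(j)\ge n_z\alpha\}$. Thus $T_z$ is the population rank of the sample quantile, and $\hat Q_z(\alpha)=y_z(T_z)$. Define
\[
t_j=\frac{j-n\alpha}{\sqrt n},\qquad
\nu_1=-\sqrt{r_0/r_1},\qquad \nu_0=\sqrt{r_1/r_0},\qquad
u_{z,j}=\bigl(\nu_z\one\{\rho_z(i)\le j\}\bigr)_{i\le n}.
\]
Since $N_z(j)/r_z=j-\sqrt n\,\sZ(u_{z,j})$, we have
\begin{equation}\label{eq:switch}
T_z\le j\iff\sZ(u_{z,j})\le t_j,\qquad 0\le j\le n.
\end{equation}
Put $u_z=u_{z,m}$. The Gaussian counterpart of $T_z$ is $T_z^*=\lceil n\alpha+\sqrt n\,\sG(u_z)\rceil$, truncated to $\{1,\dots,n\}$.

Regress $u_z$ on the covariates. The coefficient is $b_z=\langle x,u_z\rangle\in\R^K$, the residual is $e_z=u_z-b_z^\top x$, and its standard deviation is $\sigma_z=|e_z|$. We use two measures of nondegeneracy:
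\[
\sigma_*=\min_{\theta_1^2+\theta_0^2=1}|\theta_1e_1+\theta_0e_0|,
\qquad
\kappa=\min_{0\le\theta\le1}|\theta e_1-(1-\theta)e_0|\ \ge\ \sigma_*/\sqrt2 .
\]
Both depend on the outcomes only through the two sets $\{i:\rho_z(i)\le m\}$. We have $\sigma_*>0$ when no nonzero linear combination of the indicators of these sets is affine in the covariates. For $\kappa>0$, only combinations with nonnegative coefficients matter. If treatment preserves ranks, then $\sigma_*=0$, while $\kappa=\min(\sigma_1,\sigma_0)$.

Let $d_{\rm c}$ be the largest difference between two laws over convex Borel sets. Let $\Lambda\ge1$ be any number such that
\begin{equation}\label{eq:indep}
d_{\rm c}\Bigl(\sum_lV_l,\ \cN(0,I_d)\Bigr)\le\Lambda\sum_l\E\|V_l\|^3
\end{equation}
for all $d\le K+2$ and all independent centered $V_l\in\R^d$ whose sum has covariance $I_d$. \citet[Theorem 1.1]{R19}, refining \citet{B05}, shows that $\Lambda=42(K+2)^{1/4}+16$ is admissible. According to the preprint of \citet{L26}, an absolute constant is admissible; see also \citet{Z26}. Our results hold for any admissible value.

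We need \eqref{eq:indep} for stratified samples. Bounds of this kind appear in \citet{BG93}, \citet{WL22} and \citet{TYD25}. The following version is only a tool, and we claim no novelty for it. We derive it from \eqref{eq:indep} to keep the paper self-contained.

\begin{lemma}\label{lem:strat}
Draw independent simple random samples from finitely many strata, with sampling fraction $\pi_k$ in stratum $k$ and inclusion indicators $Z_i$. Let $v_i\in\R^d$, $d\le K+2$, sum to zero in every stratum, and put $\cL_s=\sum_k\pi_k(1-\pi_k)\sum_{i\in k}\|v_i\|^s$. Let $S=\sum_iZ_iv_i+G_0$, where $G_0$ is an independent centered Gaussian vector, possibly zero. If $\cov(S)\succeq\lambda I_d$ with $\lambda>0$, then
\[
d_{\rm c}\bigl(S,\cN(0,\cov(S))\bigr)\le C\Lambda\lambda^{-3/2}\cL_3
\]
for an absolute constant $C$.
\end{lemma}

Put $w_i=1+\|x_i\|$. The covariates enter our bounds through
\[
\bar\gamma_n=\frac{\Lambda}{n^{3/2}}\sum_iw_i^3,\qquad
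\ell_n=\max_z\sup_{s\ge\sqrt n}\frac1s\sum_{i:|\rho_z(i)-m|\le s}w_i,\qquad
\omega_n=\frac{\Lambda(K+1)}{\sqrt n}\max_iw_i .
\]
The first is a third-moment ratio of the covariates alone. The second measures their average size near the target quantiles, and $1\le\ell_n\le3\max_iw_i$. Since $\sum_i\|x_i\|^2=(n-1)K$,
\begin{equation}\label{eq:sizes}
\bar\gamma_n\ge c(K+1)^{3/2}n^{-1/2},\qquad \bar\gamma_n+\ell_nn^{-1/2}\le C\omega_n .
\end{equation}
If the coordinates of the $x_i$ are bounded, then $\omega_n$ is of order $\Lambda(K+1)^{3/2}n^{-1/2}$.

\begin{theorem}\label{thm:rank}
Suppose $\sigma_*>0$. For every function $h:\{1,\dots,n\}\to\{0,\dots,n\}$ and every convex Borel set $\cA\subset\R^K$,
\[
\bigl|\pr\{T_1\le h(T_0),\,W\in\cA\}-\pr\{T_1^*\le h(T_0^*),\,W^*\in\cA\}\bigr|
\le\frac{C}{\sigma_*^3}\Bigl(\bar\gamma_n+\frac{\ell_n}{\sqrt n}\Bigr).
\]
\end{theorem}

The function $h$ is arbitrary. This is why no regularity of the outcome values will be needed.

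\section{Convergence of QTE estimators}\label{sec:qte}

Let $\xi=(\xi_1,\xi_0)$ have the law of $(\sG(u_1),\sG(u_0))$ given $\|W^*\|^2\le a_n$. So $\xi_z$ is the sum of the Gaussian variable $\sG(e_z)$ and an independent truncated Gaussian variable $b_z^\top W^*$. Our approximation to $\hat\tau_\alpha$ is
\[
\tau^*_\alpha=Q_1\bigl(\alpha+\xi_1/\sqrt n\bigr)-Q_0\bigl(\alpha+\xi_0/\sqrt n\bigr),
\]
and its error is
\[
d_n=\sup_{t\in\R}\bigl|\pr(\hat\tau_\alpha\le t\mid M\le a_n)-\pr(\tau_\alpha^*\le t)\bigr| .
\]

\begin{theorem}\label{thm:main}
The following hold for every finite population and every threshold $a_n$.
\begin{enumerate}
\item[(i)] If $\sigma_*>0$, then
\[
d_n\le\frac{C}{\sigma_*^3\,p_n}\Bigl(\bar\gamma_n+\frac{\ell_n}{\sqrt n}\Bigr).
\]
\item[(ii)] If $\kappa\ge\kappa_*>0$, then $d_n\le C'(\omega_n/p_n)^{1/2}\log^2n$, where $C'$ depends only on $\alpha$, $r_*$ and $\kappa_*$.
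\end{enumerate}
\end{theorem}

Suppose that $K$ and $a_n$ are fixed and the $x_i$ are bounded. Then $d_n=O(n^{-1/2})$ if $\sigma_*$ stays away from zero, and $d_n=O(n^{-1/4}\log^2n)$ if $\kappa$ does. The constants do not depend on the values $y_z(j)$.

For convergence without a rate, less is needed. As in \citet{HW26}, let $\Delta_n=d_{\rm c}(\sZ(v),\sG(v))$ for $v_i=(\one\{Y_i(1)\le q_1\},\one\{Y_i(0)\le q_0\},x_i)$, with $\Delta_n=1$ if the covariance matrix is singular.

\begin{assumption}\label{as:design}
Either (a) $\bar\gamma_n/p_n\to0$, or (b) $\Delta_n/p_n\to0$ and $\#\{i:Y_i(z)\le q_z\}=n\alpha+O(1)$ for $z=0,1$.
\end{assumption}

Condition (a) involves only the covariates and the threshold. Condition (b) consists of Assumptions 2 and 4 of Han and Wang.

The next assumption is used only for linearization. Given positive numbers $f_1,f_0$, which may depend on $n$, put
\[
\cE_n(R)=\max_z\sup_{|s|\le R}\bigl|\sqrt n\{Q_z(\alpha+s/\sqrt n)-q_z\}-s/f_z\bigr| .
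\]

\begin{assumption}\label{as:smooth}
The numbers $f_1,f_0$ stay bounded away from $0$ and $\infty$, and $\cE_n(R)\to0$ for each fixed $R$.
\end{assumption}

Let $A_n=|e_1/f_1-e_0/f_0|^2$ and $B_n=\|b_1/f_1-b_0/f_0\|^2$. By rotational invariance, $\xi_1/f_1-\xi_0/f_0$ has the law of $A_n^{1/2}\varepsilon+B_n^{1/2}L_{K,a_n}$, where $\varepsilon$ is an independent standard normal variable. The error of this linear approximation is
\[
d_n^{\rm lin}=\sup_{t\in\R}\Bigl|\pr\{\sqrt n(\hat\tau_\alpha-\tau_\alpha)\le t\mid M\le a_n\}-\pr\bigl(A_n^{1/2}\varepsilon+B_n^{1/2}L_{K,a_n}\le t\bigr)\Bigr| .
\]

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{as:design} hold.
\begin{enumerate}
\item[(i)] If $\liminf_n\kappa>0$, then $d_n\to0$.
\item[(ii)] If Assumption~\ref{as:smooth} holds and $\liminf_nA_n>0$, then $d_n^{\rm lin}\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lin}
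If $A_n>0$, then $d_n^{\rm lin}\le d_n+A_n^{-1/2}\cE_n(\log n)+C/(np_n)$. In particular, if $\liminf_n\sigma_*>0$ and $f_1,f_0$ are bounded, then
\[
d_n^{\rm lin}=O\Bigl(\frac{\bar\gamma_n+\ell_n/\sqrt n}{p_n}+\cE_n(\log n)\Bigr).
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:limit}(ii) contains Theorem 5 of \citet{HW26}. Let $F_z$ be the population distribution function. Their Assumption 3 gives
\[
|\sqrt n\{F_z(q_z+t/\sqrt n)-F_z(q_z)\}-tf_z|\le\bar r_n,\qquad |t|\le2n^\gamma,
\]
with $\gamma>0$, $\bar r_n\to0$, and $f_z$ bounded away from $0$ and $\infty$. Letting $t\uparrow0$ shows that $0\le\sqrt n\{F_z(q_z)-\alpha\}\le\bar r_n$. Inverting $F_z$ then gives $\cE_n(\log n)=O(\bar r_n)$.

Without ties, $A_n$ and $B_n$ equal their $n\tilde V_{qq}(1-\tilde R_q^2)$ and $n\tilde V_{qq}\tilde R_q^2$. Under their Assumption 4, ties change the square roots by $O(n^{-1/2})$. Their Assumption 8 therefore gives $\liminf_nA_n>0$, and the two linear laws are at Kolmogorov distance $o(1)$. So their conclusion holds without their Assumptions 1, 5, 6 and 7, and uniformly in $t\in\R$. The condition $\liminf_n\sigma_*>0$ in Corollary~\ref{cor:lin} is equivalent to the sufficient condition that they propose for their Assumption 8.
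\end{remark}

\section{Large-sample inference under ReM}\label{sec:ci}

Without densities, a variance estimate cannot be the basis of an interval. Following \citet{W52}, we perturb the quantile level. We also recenter that level by regression on the covariates, in the spirit of \citet{RKM90}. Then we subtract the two resulting intervals. \citet{CFMW20} subtract \emph{jointly} valid quantile bands to handle discrete outcomes. At a single quantile level, we show that \emph{marginal} critical values suffice.

Let $\hat I_i$ indicate that unit $i$ is among the $\lceil n_z\alpha\rceil$ lowest in its arm $z$, with ties broken by index. For $\eta_n\ge0$, $\beta\in(0,1)$ and $c_\beta=\Phi^{-1}(1-\beta/2)$, define
\begin{gather*}
\hat b_z=\frac{\nu_z}{n_z}\sum_{i:Z_i=z}(\hat I_i-\alpha)x_i,\qquad
\hat\sigma_z^2=\bigl\{\nu_z^2\alpha(1-\alpha)-\|\hat b_z\|^2\bigr\}_++\eta_n^2,\\
\hat q_z^\pm=\hat Q_z\Bigl(\alpha+\frac{-\hat b_z^\top W\pm c_\beta\hat\sigma_z}{\sqrt n}\Bigr),\qquad
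\hat{\mathcal C}=[\hat q_1^--\hat q_0^+,\ \hat q_1^+-\hat q_0^-].
\end{gather*}

\begin{theorem}\label{thm:ci}
Suppose $\delta_n=\bar\gamma_n/p_n\to0$. Either take $\eta_n=\delta_n^{1/5}$, or take $\eta_n=0$ and assume $\liminf_n\min_z\sigma_z>0$. Then:
\begin{enumerate}
\item[(i)] $\liminf_n\pr(\tau_\alpha\in\hat{\mathcal C}\mid M\le a_n)\ge1-\beta$. For the first choice of $\eta_n$, this holds uniformly over all potential outcomes.
\item[(ii)] Under Assumption~\ref{as:smooth} and ReM, $\sqrt n$ times the length of $\hat{\mathcal C}$ is $2c_\beta(\sigma_1/f_1+\sigma_0/f_0)+o_p(1)$.
\end{enumerate}
\end{theorem}

The interval of \citet[Theorem 6]{HW26} estimates the $(1-\beta/2)$-quantile of $\tilde A_n^{1/2}\varepsilon+B_n^{1/2}L_{K,a_n}$, where, under their assumptions,
\[
\tilde A_n=(|u_1|/f_1+|u_0|/f_0)^2-B_n+o(1).
\]
That quantile is at least $c_\beta\tilde A_n^{1/2}$, because shifting a centered normal variable lowers the probability of a centered interval. The triangle inequality for the vectors $(\sigma_1,b_1)/f_1$ and $(\sigma_0,-b_0)/f_0$ gives $(\sigma_1/f_1+\sigma_0/f_0)^2\le\tilde A_n+o(1)$. Hence $\hat{\mathcal C}$ is asymptotically no longer than their interval.

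\section{Analysis of examples}\label{sec:ex}

Explicit populations show that both exponents in Theorem~\ref{thm:main} are correct, and that the linearization term in Corollary~\ref{cor:lin} is needed.

\begin{proposition}\label{pro:lower}
Let $\alpha=r_1=1/2$, and let $n$ be a sufficiently large perfect square divisible by $16$. Fix $a_n=a\in(0,\infty]$, on which the constants may depend.
\begin{enumerate}
\item[(i)] There is a population with $K=1$, $\max_iw_i\le2$, $\sigma_*\ge1/2$ and $d_n\ge cn^{-1/2}$.
\item[(ii)] There is a population with $K=0$, no treatment effect, $\kappa\ge1/2$ and $d_n\ge cn^{-1/4}$.
\item[(iii)] For each $\delta\in[n^{-1/2},1]$, there is a population with $K=1$, $\max_iw_i\le2$, $\sigma_*\ge1/2$, $f_1=f_0=1$, $\cE_n(\log n)\le2\delta$ and $d_n^{\rm lin}\ge c\delta-Cn^{-1/2}$.
\end{enumerate}
\end{proposition}

In (iii), $d_n=O(n^{-1/2})$ for every $\delta$. So the linear law can converge arbitrarily slowly on populations for which $\tau^*_\alpha$ is accurate to order $n^{-1/2}$.

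\section{Summary and Discussion}\label{sec:disc}

Under ReM, the Gaussian and truncated Gaussian approximation holds for the population ranks of the sample quantiles, whatever the outcome values are. Smoothness is needed only to make the map from ranks to outcomes linear. Working with ranks gives a more general limit law, sharp rates in $n$, and inference without densities.

Our lower bounds concern the dependence on $n$ for the approximations studied here. We do not claim that the dependence on $K$, $p_n$ or $\sigma_*$ is optimal, and a factor $\log^2n$ separates the two bounds in the singular case. The padding $\eta_n=\delta_n^{1/5}$ vanishes slowly, and we have not studied the interval numerically.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proof}

Write $v^{\otimes2}=vv^\top$, $\bar t_j=1+|t_j|$ and $J=\{j:|t_j|\le\log n\}$. Error terms for matrices are in the Frobenius norm $\|\cdot\|_F$. Note that $|u_z|$, $\|b_z\|$ and $\sigma_*$ are at most $C$, and that $w_i\le2\sqrt n$. The bounds of Theorems~\ref{thm:rank} and~\ref{thm:main} are trivial for bounded $n$, so in proving them we take $n$ large.

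\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:gauss}
Let $P=\cN(\mu,\Gamma)$ and $P^*=\cN(\mu^*,\Gamma^*)$, with $\Gamma^*\succeq\lambda I$ and $0<\lambda\le1$. Put $D=\|\mu-\mu^*\|+\|\Gamma-\Gamma^*\|_F$. For every Borel set $\cB$,
\[
|P(\cB)-P^*(\cB)|\le2(D/\lambda)\{P(\cB)+P^*(\cB)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
This is trivial if $D>\lambda/2$. Otherwise, the eigenvalues of $\Gamma^{*-1/2}(\Gamma-\Gamma^*)\Gamma^{*-1/2}$ lie in $[-1/2,1/2]$, where $s-\log(1+s)\le s^2$. The Gaussian formula for the Kullback--Leibler divergence gives $\mathrm{KL}(P\|P^*)\le D^2/(2\lambda^2)$. Now use $\int(\sqrt{dP}-\sqrt{dP^*})^2\le\mathrm{KL}(P\|P^*)$ and the Cauchy--Schwarz inequality on $\cB$.
\end{proof}

\begin{lemma}\label{lem:local}
For $j\in J$, $\pr(T_z=j)\le Cn^{-1/2}e^{-ct_j^2}$. Moreover,
\[
\sum_j|\pr(T_z=j)-\pr(T_z^*=j)|+\pr(T_z\notin J)\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
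Let $k=\lceil n_z\alpha\rceil$, and let $\mathrm{bin}(\cdot\,;N)$ be the binomial mass function with $N$ trials and success probability $r_z$. Then
\[
\pr(T_z=j)=\frac kj\,\pr\{N_z(j)=k\}=\frac kj\cdot\frac{\mathrm{bin}(k;j)\,\mathrm{bin}(n_z-k;n-j)}{\mathrm{bin}(n_z;n)} .
\]
At a standardized deviation $s=O(\log N)$, Stirling's formula gives the binomial mass $(2\pi Nr_1r_0)^{-1/2}\exp\{-s^2/2+O((1+|s|^3)/\sqrt N)\}$. We have $k-r_zj=-r_z\sqrt n\,t_j+O(1)$. So, for $j\in J$ and $\varsigma^2=\nu_z^2\alpha(1-\alpha)$,
\[
\pr(T_z=j)=(2\pi n\varsigma^2)^{-1/2}\exp\bigl\{-t_j^2/(2\varsigma^2)+O(\bar t_j^3/\sqrt n)\bigr\}.
\]
Since $|u_z|^2=\varsigma^2+O(1/n)$, the probability $\pr(T_z^*=j)=\pr\{t_{j-1}<\sG(u_z)\le t_j\}$ has the same expansion. Sum over $J$ and use $\pr(T_z^*\notin J)=O(1/n)$.
\end{proof}

\begin{lemma}\label{lem:dir}
If $\kappa>0$, then $\xi=\xi'+\zeta\cdot(\kappa_1,-\kappa_0)$, where $\kappa_1,\kappa_0\ge\kappa$ are constants and $\zeta\sim\cN(0,1)$ is independent of $\xi'$.
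\end{lemma}

\begin{proof}
Let $\kappa g$, with $|g|=1$, be the point of the segment $[e_1,-e_0]$ nearest to zero. The projection inequality gives $\kappa_1:=\langle e_1,g\rangle\ge\kappa$ and $\kappa_0:=-\langle e_0,g\rangle\ge\kappa$. Since $g$ is orthogonal to $x$, the variable $\zeta=\sG(g)$ is independent of $(\sG(u_1)-\kappa_1\zeta,\ \sG(u_0)+\kappa_0\zeta,\ W^*)$. Now condition on $\|W^*\|^2\le a_n$.
\end{proof}

\begin{lemma}\label{lem:bah}
Let $T_z(s)=\min\{j:N_z(j)\ge n_z(\alpha+s/\sqrt n)\}$. Under the CRE, with probability $1-O(n^{-2})$,
\[
\max_z\sup_{|s|\le\log n}|t_{T_z(s)}-s-\sZ(u_z)|\le2n^{-1/5}.
\]
\end{lemma}

\begin{proof}
By \citet{H63}, the number of treated units among $N$ fixed units differs from $r_1N$ by more than $y$ with probability at most $2e^{-2y^2/N}$. So, with the stated probability, $|\sZ(u_z)|\le\log n$, and $|\sZ(u_{z,j}-u_z)|\le n^{-1/5}$ whenever $|t_j|\le3\log n$. As in \eqref{eq:switch}, $T_z(s)\le j$ if and only if $\sZ(u_{z,j})+s\le t_j$. Apply this to the nearest $t_j$ strictly above $s+\sZ(u_z)+n^{-1/5}$, and to the nearest $t_j$ strictly below $s+\sZ(u_z)-n^{-1/5}$.
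\end{proof}

\subsection{Proof of Lemma~\ref{lem:strat}}

We use three standard devices: Stein's identity, random pairing and truncation. Constants in this subsection are absolute. After standardization, we may assume $\cov(S)=I_d$ and $\lambda=1$. Strata with $\pi_k\in\{0,1\}$ contribute nothing and are ignored.

\medskip\noindent\textbf{Step 1: smooth functions.}
Let $|f|_3$ be the supremum of the operator norm of $\nabla^3f$. We show that any stratified sum $U=\sum Z_iv_i$ as in the lemma, with arbitrary covariance $\Sigma$, satisfies
\begin{equation}\label{eq:smooth}
|\E f(U)-\E f(G)|\le C|f|_3\,\cL_3,\qquad G\sim\cN(0,\Sigma).
\end{equation}
Replacing strata one at a time reduces this to one stratum, of size $N$ and fraction $\pi$. Let $U_{ij}$ have the law of $U$ given $(Z_i,Z_j)=(1,0)$. From $U=N^{-1}\sum_{i<j}(Z_i-Z_j)(v_i-v_j)$ we obtain
\[
\E\{U^\top\nabla g(U)\}=\frac{\pi(1-\pi)}{N-1}\sum_{i<j}(v_i-v_j)^\top\E\{\nabla g(U_{ij})-\nabla g(U_{ij}-v_i+v_j)\}.
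\]
Also $\Sigma=\pi(1-\pi)(N-1)^{-1}\sum_{i<j}(v_i-v_j)^{\otimes2}$.

To couple $U_{ij}$ with $U$, sample the first $\pi N$ units of a random ordering. Then swap $i$ into the first position and $j$ into the last. This gives $\E\|U_{ij}-U\|\le\|v_i\|+\|v_j\|+2N^{-1}\sum_l\|v_l\|$. By Taylor's formula and H\"older's inequality,
\[
\bigl|\E\{U^\top\nabla g(U)-\tr(\Sigma\nabla^2g(U))\}\bigr|\le C|g|_3\,\cL_3 .
\]
Take $g(u)=\E f(\sqrt t\,u+\sqrt{1-t}\,G)$, so that $|g|_3\le t^{3/2}|f|_3$. The expectation on the left equals $2t\,\frac{d}{dt}\E f(\sqrt t\,U+\sqrt{1-t}\,G)$. Integrating over $t\in(0,1)$ proves \eqref{eq:smooth}.

If $G'$ is an independent Gaussian vector with covariance at least $I/2$, then $f(u)=\pr(u+G'\in\cB)$ has $|f|_3\le C$, by differentiation of the Gaussian density. Hence
\begin{equation}\label{eq:smoothed}
d_{\rm c}(U+G',\,G+G')\le C\cL_3 .
\end{equation}

\noindent\textbf{Step 2: a fourth-moment bound.}
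We show that
\begin{equation}\label{eq:fourth}
d_{\rm c}(S,\cN(0,I))\le C(\Lambda\cL_3+\cL_4^{1/2}).
\end{equation}
Passing to complements, assume all $\pi_k\le1/2$. In a stratum of size $N$ and fraction $\pi$, draw $\pi N$ disjoint ordered pairs $(i,j)$ at random, and select one member of each by a fair coin. Summing over all pairs, we have $S=U+R+G_0$, where
\[
U=\tfrac12\sum(v_i+v_j),\qquad R=\tfrac12\sum\pm(v_i-v_j).
\]
Given the pairs, $R+G_0$ has covariance $\hat\Sigma=\cov(G_0)+\frac14\sum(v_i-v_j)^{\otimes2}$. A stratum contributes to $\E\hat\Sigma$ exactly $1/\{2(1-\pi)\}$ times its contribution to $\cov(S)$. So $\E\hat\Sigma\succeq I/2$.

Within a stratum, let $\Psi_{ij}$ be $(v_i-v_j)^{\otimes2}$ minus its average over ordered pairs. These matrices sum to zero, and every pair intersects $4N-6$ ordered pairs. So, by Cauchy--Schwarz, the Frobenius covariance of the $\Psi$'s of two disjoint random pairs is at most $(4N-6)\{(N-2)(N-3)\}^{-1}\E\|\Psi\|_F^2$. There are at most $N/2$ pairs, and the strata are independent. Hence $\E\|\hat\Sigma-\E\hat\Sigma\|_F^2\le C\cL_4$.

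On the event $\|\hat\Sigma-\E\hat\Sigma\|_F\le1/4$, apply \eqref{eq:indep} to $R+G_0$ given the pairs. The vector $G_0$ adds nothing to the bound, since it can be split into arbitrarily many independent parts. Then apply Lemma~\ref{lem:gauss} to replace $\hat\Sigma$ by its mean. The complementary event has probability at most $C\cL_4^{1/2}$. Thus
\[
d_{\rm c}(S,U+G')\le C(\Lambda\cL_3+\cL_4^{1/2}),
\]
with $G'\sim\cN(0,\E\hat\Sigma)$ independent of $U$. Finally, $U$ is a stratified sum with vectors $v_i/2$ and fractions $2\pi_k$, and $\cov(U)+\E\hat\Sigma=I$. So \eqref{eq:smoothed} gives \eqref{eq:fourth}.

\medskip\noindent\textbf{Step 3: truncation.}
We may assume $\cL_3>0$. Call unit $i$ heavy if $\|v_i\|>\theta:=16\cL_3$, and light otherwise. Let $\bar v_k$ be the mean of the light vectors in stratum $k$, and $N_k'$ their number. Let $\mathcal F$ be generated by the indicators of the heavy units. Then $U'=\E(S\mid\mathcal F)$ is the stratified sum in which each light $v_i$ is replaced by $\bar v_k$. By Jensen's inequality, its third-moment sum is at most $\cL_3$. In each stratum,
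\[
N_k'\|\bar v_k\|^2\le\theta\Bigl\|\sum_{\rm heavy}v_i\Bigr\|\le\sum_{\rm heavy}\|v_i\|^2 .
\]
Therefore $\tr\cov(U')\le4\cL_3/\theta=1/4$, and $\tilde\Sigma=\cov(S\mid\mathcal F)$ has mean at least $3I/4$.

Let $m_k'$ be the number of sampled light units in stratum $k$, and $S_k'$ the finite-population covariance of its light vectors. The stratum contributes $m_k'(1-m_k'/N_k')S_k'$ to $\tilde\Sigma$, or zero if $N_k'\le1$. The scalar factor is $1$-Lipschitz in $m_k'$, and
\[
\var(m_k')\le N_k'\pi_k(1-\pi_k),\qquad \|S_k'\|_F^2\le\frac4{N_k'}\sum_{\rm light}\|v_i\|^4 .
\]
It follows that $\E\|\tilde\Sigma-\E\tilde\Sigma\|_F^2\le4\theta\cL_3=64\cL_3^2$.

Given $\mathcal F$, the vector $S-U'$ is $G_0$ plus a stratified sum of the light vectors $v_i-\bar v_k$, whose norms are at most $2\theta$. By concavity of $\pi(1-\pi)$, its moment sums satisfy $\E\cL_3'\le8\cL_3$ and $\E\cL_4'\le16\theta\cL_3$. Apply \eqref{eq:fourth} conditionally on the event $\|\tilde\Sigma-\E\tilde\Sigma\|_F\le1/4$, and then Lemma~\ref{lem:gauss}, as in Step 2. This gives $d_{\rm c}(S,U'+G'')\le C\Lambda\cL_3$, with $G''\sim\cN(0,\E\tilde\Sigma)$ independent of $U'$. An application of \eqref{eq:smoothed} finishes the proof. \qed

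\subsection{Proof of Theorem~\ref{thm:rank}}

Fix $j\in J$ and $h\in\{0,\dots,n\}$. Let $v_i\in\R^{K+1}$ be the centered version of $((u_{1,h})_i,x_i)$. Put
\[
V=(V_1,W)=\sZ(v),\qquad \Sigma=\frac1{n-1}\sum_iv_i^{\otimes2},\qquad g=\frac1n\sum_{i:\rho_0(i)\le j}v_i .
\]
Then $\|v_i\|\le Cw_i$ and $\Sigma\preceq CI$, and so $\|g\|\le C$. Let $\Sigma^*,g^*$ be the values of $\Sigma,g$ at $h=j=m$. Let $v_{(j)},w_{(j)}$ refer to the unit with $\rho_0(i)=j$, and put
\[
\epsilon_j=\bar\gamma_n+(\ell_n+w_{(j)})/\sqrt n .
\]

\noindent\textbf{Step 1: conditional moments.}
Let $k=\lceil n_0\alpha\rceil$. Given $T_0=j$, the unit of rank $j$ is a control. The controls of lower and of higher rank form independent simple random samples, with fractions
\[
\pi_-=\frac{k-1}{j-1}=r_0-\frac{r_0t_j}{\alpha\sqrt n}+O\Bigl(\frac{\bar t_j^2}n\Bigr),\qquad
\pi_+=\frac{n_0-k}{n-j}=r_0+\frac{r_0t_j}{(1-\alpha)\sqrt n}+O\Bigl(\frac{\bar t_j^2}n\Bigr).
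\]
The conditional mean of $V$ is therefore
\[
\mu=\frac{(\pi_+-\pi_-)ng-(1-\pi_-)v_{(j)}}{\sqrt{nr_1r_0}}
=\frac{t_j\,g}{\nu_0\alpha(1-\alpha)}+O\Bigl(\frac{\bar t_j^2+w_{(j)}}{\sqrt n}\Bigr).
\]
Let $S_\pm$ be the centered sum-of-squares matrices of the $v_i$ in the two strata. Then $0\preceq S_\pm\preceq CnI$, and
\[
S_-+S_+=(n-1)\Sigma-v_{(j)}^{\otimes2}-\frac{(ng-v_{(j)})^{\otimes2}}{j-1}-\frac{(ng)^{\otimes2}}{n-j}.
\]
The conditional covariance of $V$ is $\Gamma=(n-1)^{-1}\sum_\pm\{1+O(\bar t_j/\sqrt n)\}S_\pm$, with scalar error terms. Using $w_{(j)}\le2\sqrt n$, we get
\[
\Gamma=\Sigma-\frac{g^{\otimes2}}{\alpha(1-\alpha)}+O\Bigl(\frac{\sqrt{K+1}\,\bar t_j+w_{(j)}}{\sqrt n}\Bigr).
\]

For $s\in(t_{j-1},t_j]$, let $P^*=\cN(\mu^*,\Gamma^*)$ be the law of $(\sG(u_1),W^*)$ given $\sG(u_0)=s$. Gaussian regression gives
\[
\mu^*=\frac{t_j\,g^*}{\nu_0\alpha(1-\alpha)}+O(n^{-1/2}),\qquad
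\Gamma^*=\Sigma^*-\frac{(g^*)^{\otimes2}}{\alpha(1-\alpha)}+O(n^{-1}).
\]
The covariate blocks of $\Sigma$ and $\Sigma^*$ both equal $I_K$. The rest of $\Sigma-\Sigma^*$, and $g-g^*$, consist of scalars of size $O((|h-m|+|j-m|)/n)$ and of sums of $x_i/n$, times bounded factors. These sums run over the units with $\rho_1$ between $m$ and $h$, or with $\rho_0$ between $m$ and $j$. By the definition of $\ell_n$,
\[
\|\Sigma-\Sigma^*\|_F+\|g-g^*\|\le C\ell_n(\bar t_j+|t_h|)/\sqrt n .
\]
Together with \eqref{eq:sizes}, these estimates yield
\begin{equation}\label{eq:D}
D:=\|\mu-\mu^*\|+\|\Gamma-\Gamma^*\|_F\le C\,\bar t_j(\bar t_j+|t_h|)\,\epsilon_j .
\end{equation}

\noindent\textbf{Step 2: conditional probabilities.}
For $\theta\in\R^2$ and $b\in\R^K$,
\[
|\theta_1u_1+\theta_0u_0+b^\top x|^2\ge\sigma_*^2\|\theta\|^2+\|b+\theta_1b_1+\theta_0b_0\|^2\ge c\sigma_*^2(\|\theta\|^2+\|b\|^2).
\]
A Schur complement inherits this bound. So $\Gamma^*\succeq\lambda I$, with $\lambda=c\sigma_*^2\le1$.

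Let $P_j$ be the law of $V$ given $T_0=j$. Suppose that a convex set $\cB$ has probability at most $\vartheta^2$ under each of $P_j$, $\cN(\mu,\Gamma)$ and $P^*$. Then
\begin{equation}\label{eq:weighted}
|P_j(\cB)-P^*(\cB)|\le C\sigma_*^{-3}\bar\gamma_n+C\vartheta D/\lambda .
\end{equation}
Indeed, if $D\le\lambda/2$, then $\Gamma\succeq\lambda I/2$, and Lemmas~\ref{lem:strat} and~\ref{lem:gauss} apply. If $D>\lambda/2$, the left side is at most $\min(1,\vartheta^2)\le2\vartheta D/\lambda$.

Under all three laws, the first coordinate has second moment at most $C\bar t_j^2$. So if the first coordinate is at least $|t_h|$ in absolute value on $\cB$, Chebyshev's inequality allows $\vartheta=C\bar t_j/(1+|t_h|)$. This cancels the dependence on $h$ in \eqref{eq:D}. For $t_h\le0$ we obtain
\begin{equation}\label{eq:cond}
\bigl|(P_j-P^*)\bigl((-\infty,t_h]\times\cA\bigr)\bigr|\le C\sigma_*^{-3}\,\bar t_j^3\,\epsilon_j .
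\end{equation}
For $t_h>0$, the same argument applies to $(t_h,\infty)\times\cA$. The probabilities of $\R\times\cA$ do not depend on $h$, so for that set we use \eqref{eq:weighted} with $h=m$ and $\vartheta=1$. Subtracting proves \eqref{eq:cond} for every $h$.

\medskip\noindent\textbf{Step 3: summation.}
By \eqref{eq:switch},
\[
\pr\{T_1\le h,\,W\in\cA\mid T_0=j\}=P_j\bigl((-\infty,t_h]\times\cA\bigr).
\]
On the Gaussian side, $T_1^*\le h$ is equivalent to $\sG(u_1)\le t_h$ unless $T_1^*$ is truncated, which has probability $O(1/n)$. Take $h=h(j)$ in \eqref{eq:cond}, and average $s$ over the law of $\sG(u_0)$ given $T_0^*=j$. By Lemma~\ref{lem:local}, the difference in the theorem is at most
\[
\frac C{\sqrt n}+\frac{C}{\sigma_*^3}\sum_{j\in J}\frac{e^{-ct_j^2}}{\sqrt n}\,\bar t_j^3\,\epsilon_j .
\]
Group the indices by the value of $\lceil|j-m|/\sqrt n\rceil$. For $l\ge1$ we have $\sum_{|j-m|\le l\sqrt n}w_{(j)}\le l\sqrt n\,\ell_n$. So the sum is at most $C(\bar\gamma_n+\ell_n/\sqrt n)$. \qed

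\subsection{Proof of Theorem~\ref{thm:main}}

Fix $t$, and let $h(j)=\#\{l:y_1(l)\le y_0(j)+t\}$. This function is nondecreasing, and
\[
\{\hat\tau_\alpha\le t\}=\{T_1\le h(T_0)\},\qquad
\pr(\tau_\alpha^*\le t)=\pr\{T_1^*\le h(T_0^*)\mid W^*\in\cA\},
\]
where $\cA$ is the centered ball of radius $\sqrt{a_n}$. Let $\Xi$ be the left side in Theorem~\ref{thm:rank} for this $h$ and $\cA$. By Lemma~\ref{lem:strat}, $|\pr(W\in\cA)-p_n|\le C\bar\gamma_n$. Hence
\begin{equation}\label{eq:ratio}
|\pr(\hat\tau_\alpha\le t\mid M\le a_n)-\pr(\tau_\alpha^*\le t)|\le(\Xi+C\bar\gamma_n)/p_n .
\end{equation}
Part (i) now follows from Theorem~\ref{thm:rank}.

For part (ii), constants may also depend on $\kappa_*$. Put $\eta=(\omega_n/p_n)^{1/2}$. We may assume that $\eta\log^2n$ is below a small constant. Replace each $h(j)$ by the nearest point of $J$. This keeps $h$ nondecreasing and, by Lemma~\ref{lem:local}, changes $\Xi$ by $O(n^{-1/2})$.

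Fix $j\in J$ and $h=h(j)$. Step 1 of the preceding proof did not use $\sigma_*$, and we keep its notation. By \eqref{eq:D},
\[
D\le C\omega_n\log^2n\le C\eta^2\log^2n .
\]
Taking $h=m$ in \eqref{eq:D} shows that the discrepancy for the $W$-coordinates alone is at most $C\bar t_j^2\omega_n$. The $W$-block of $\Gamma^*$ is $I-b_0^{\otimes2}/|u_0|^2\succeq(\sigma_0^2/|u_0|^2)I\succeq cI$, since $\sigma_0\ge\kappa$. As $D$ is small, the $W$-block of $\Gamma$ is also bounded below.

Regress the first coordinate on the others under $P_j$ and under $P^*$:
\[
V_1=\mu_1+\theta^\top(W-\mu_W)+E,\qquad
V_1^*=\mu_1^*+\theta^{*\top}(W^*-\mu_W^*)+\varsigma^*\zeta' .
\]
Here $E$ is uncorrelated with $W$ and has variance $\varsigma^2$, and $\zeta'$ is standard normal and independent of $W^*$. The bounds above give $\|\theta\|\le C$ and $\|\theta-\theta^*\|+|\varsigma^2-\varsigma^{*2}|\le CD$.

Let $\zeta''$ be another independent standard normal variable. Apply Lemma~\ref{lem:strat} to
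\[
\bigl((E+\eta\zeta'')/\sqrt{\varsigma^2+\eta^2},\ W-\mu_W\bigr),
\]
whose covariance is at least $cI$. The coefficients of the stratified sum $E$ are at most $C\max_iw_i/\sqrt n$ in absolute value, and its $\cL_2$ is at most $\varsigma^2$. So the first coordinate contributes at most $C\max_iw_i/(\eta\sqrt n)$ to $\cL_3$. Thus $(V_1+\eta\zeta'',W)$ is within $C\omega_n/\eta$ of its Gaussian counterpart in $d_{\rm c}$.

In that Gaussian law, use Lemma~\ref{lem:gauss} to change only the marginal of $W$. We obtain
\[
d_{\rm c}\bigl((V_1+\eta\zeta'',W),\,(V_1',W^*)\bigr)\le C\bar t_j^2\omega_n/\eta,\qquad
V_1'=\mu_1+\theta^\top(W^*-\mu_W)+\sqrt{\varsigma^2+\eta^2}\,\zeta' .
\]
The difference $V_1'-V_1^*$ is Gaussian, with mean and standard deviation of order at most $D+\sqrt D+\eta\le C\eta\log n$. So, for $\epsilon=C\eta\log^2n$, both $|\eta\zeta''|$ and $|V_1'-V_1^*|$ are below $\epsilon/2$ with probability $1-O(1/n)$. Consequently,
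\[
\bigl|(P_j-P^*)\bigl((-\infty,t_h]\times\cA\bigr)\bigr|\le P^*\bigl([t_h-\epsilon,t_h+\epsilon]\times\cA\bigr)+C\bar t_j^2\omega_n/\eta .
\]
Summing as in Step 3 of the preceding proof gives
\[
\Xi\le p_n\,\pr\{|\xi_1-\varphi(\xi_0)|\le\epsilon\}+C\omega_n/\eta ,
\]
where $\varphi$ is the nondecreasing function defined by $\varphi(\sG(u_0))=t_{h(T_0^*)}$. In the representation of Lemma~\ref{lem:dir}, $\xi_1-\varphi(\xi_0)$ increases with $\zeta$ at rate at least $\kappa$. The last probability is therefore at most $\epsilon/\kappa$. Since $\omega_n/(\eta p_n)=\eta$, part (ii) follows from \eqref{eq:ratio}. \qed

\subsection{Proof of Theorem~\ref{thm:limit} and Corollary~\ref{cor:lin}}

Assumption~\ref{as:design} implies $\pr(M\le a_n)/p_n\to1$ and $np_n\to\infty$. In case (b), the second claim holds because a count has an atom of mass at least $1/(n+1)$, so that $\Delta_n\ge1/(n+1)$. Hence the event of Lemma~\ref{lem:bah} has probability tending to one under ReM.

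Since $\var(L_{K,a_n})\le1$, the laws of $\xi$ are tight. It suffices to work along a subsequence on which they converge. We claim that $(\sZ(u_1),\sZ(u_0))$ has the same limit under ReM.

In case (a), let $\zeta_1,\zeta_0$ be independent standard normal variables. The vector $(\sZ(e_1)+\zeta_1,\sZ(e_0)+\zeta_0,W)$ has covariance at least $I$. By Lemma~\ref{lem:strat}, its convex distance from its Gaussian counterpart is $O(\bar\gamma_n)=o(p_n)$. By linear invariance, the same holds with $u_z$ in place of $e_z$. So $(\sZ(u_z)+\zeta_z)_z$ under ReM has the same limit as $(\xi_z+\zeta_z)_z$. Dividing the characteristic functions by that of $(\zeta_1,\zeta_0)$ proves the claim.

In case (b), the definition of $\Delta_n$ gives the corresponding statement for the indicators $\one\{Y_i(z)\le q_z\}$. These differ from $\one\{\rho_z(i)\le m\}$ at $O(1)$ units. The change in $\sZ$ is $O(n^{-1/2})$, and the change in $\xi$ has second moment $O(1/n)$. This proves the claim.

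By Lemma~\ref{lem:bah}, $\hat\xi=(t_{T_1},t_{T_0})$ also has this limit under ReM. By Strassen's coupling theorem, we may couple $\hat\xi$ and $\xi$ so that $\hat\xi-\xi\to0$ in probability. We have $\hat\tau_\alpha=H(\hat\xi)$ and $\tau_\alpha^*=H(\xi)$, where
\[
H(s_1,s_0)=Q_1(\alpha+s_1/\sqrt n)-Q_0(\alpha+s_0/\sqrt n).
\]

For (i), suppose that $\|\hat\xi-\xi\|_\infty\le\epsilon$ and that exactly one of $H(\hat\xi)$, $H(\xi)$ is at most $t$. Then
\[
H(\xi_1-\epsilon,\xi_0+\epsilon)\le t<H(\xi_1+\epsilon,\xi_0-\epsilon).
\]
Given $\xi'$ in Lemma~\ref{lem:dir}, monotonicity confines $\zeta$ to an interval of length $2\epsilon/\kappa$. Thus $d_n\le\pr(\|\hat\xi-\xi\|_\infty>\epsilon)+\epsilon/\kappa$ for every $\epsilon>0$, which proves (i).

For (ii), tightness and Assumption~\ref{as:smooth} give
\[
\sqrt n(\hat\tau_\alpha-\tau_\alpha)=\xi_1/f_1-\xi_0/f_0+o_p(1).
\]
The leading term has a density bounded by $(2\pi A_n)^{-1/2}$, so $d_n^{\rm lin}\to0$.

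For the corollary, $\pr(\|\xi\|_\infty>\log n)\le C/(np_n)$. Outside this event, $\sqrt n(\tau_\alpha^*-\tau_\alpha)$ is within $2\cE_n(\log n)$ of $\xi_1/f_1-\xi_0/f_0$. The density bound gives the first assertion. The second follows from Theorem~\ref{thm:main}(i) and $A_n\ge\sigma_*^2(f_1^{-2}+f_0^{-2})$. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

Take any sequence of populations that satisfies the hypotheses. For the first choice of $\eta_n$ the potential outcomes are arbitrary, so this also proves uniformity. Stochastic orders refer to ReM. Put $\tilde\sigma_z^2=\sigma_z^2+\eta_n^2$, so that eventually $\tilde\sigma_z\ge\delta_n^{1/5}$.

\medskip\noindent\textbf{Step 1: the endpoints.}
Define $\tilde b_z$ like $\hat b_z$, with $\one\{\rho_z(i)\le m\}$ in place of $\hat I_i$. Under the CRE it has mean $(1-1/n)b_z$ and total variance at most $CK/n$. So $\|\tilde b_z-b_z\|=O_p(\{(K+1)/(np_n)\}^{1/2})$.

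The two indicators differ, always with the same sign, on a set $\mathcal I$ of at most $|T_z-m|$ units. This number is $O_p(\sqrt n)$ by the preceding proof. Since $\|\sum_{i\in\mathcal I}x_i\|^2\le n\,\#\mathcal I$, we get $\|\hat b_z-\tilde b_z\|=O_p(n^{-1/4})$. By \eqref{eq:sizes},
\[
\sqrt{K+1}\,\|\hat b_z-b_z\|=O_p(\delta_n^{1/2}).
\]
Also $\E(M\mid M\le a_n)\le K$. Hence $(\hat b_z-b_z)^\top W$ and $\hat\sigma_z^2-\tilde\sigma_z^2$ are $O_p(\delta_n^{1/2})$, and $\hat\sigma_z/\tilde\sigma_z\to1$ in probability. Further, $b_z^\top W=O_p(1)$ by Lemma~\ref{lem:strat}, and $n^{-1/5}=O(\delta_n^{2/5})$. Lemma~\ref{lem:bah} now gives
\begin{equation}\label{eq:ends}
\hat q_z^\pm=Q_z\bigl(\alpha+n^{-1/2}\{\sZ(e_z)\pm c_\beta\tilde\sigma_z+o_p(\tilde\sigma_z)\}\bigr).
\end{equation}

Let $U_n=(\sZ(e_1)/\tilde\sigma_1,-\sZ(e_0)/\tilde\sigma_0)$. Add independent standard normal noise to $U_n$, and apply Lemma~\ref{lem:strat} jointly with $W$. The error is $O(\bar\gamma_n\delta_n^{-3/5})=o(p_n)$, and in the Gaussian counterpart the first two coordinates are independent of $W^*$. Remove the noise by characteristic functions, as before. Every subsequence then has a further subsequence on which $U_n$ converges in law to a centered Gaussian vector $U=(U_1,U_0)$ with variances at most one. In particular $\sZ(e_z)=O_p(1)$, and \eqref{eq:ends} proves (ii).

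\medskip\noindent\textbf{Step 2: coverage.}
The function $H_n(s)=H(\tilde\sigma_1s_1,-\tilde\sigma_0s_0)-\tau_\alpha$ is nondecreasing in both coordinates and vanishes at $0$. With $\one=(1,1)$, equation \eqref{eq:ends} shows that the endpoints of $\hat{\mathcal C}-\tau_\alpha$ are $H_n(U_n\pm c_\beta\one+o_p(1))$. Define
\[
\mathcal D_n=\{H_n<0\}\cup(-\infty,0]^2,\qquad
\psi_n(s)=\inf\{\lambda:s-\lambda\one\in\mathcal D_n\}.
\]
The set $\mathcal D_n$ is closed under decreasing either coordinate, and it does not meet $(0,\infty)^2$. So $\psi_n$ is finite and nondecreasing, $\psi_n(0)=0$, and $\psi_n(s+\lambda\one)=\psi_n(s)+\lambda$. It follows that $\psi_n$ is $1$-Lipschitz in the supremum norm. Moreover, $H_n\ge0$ where $\psi_n>0$, and $H_n\le0$ where $\psi_n<0$.

For small $\epsilon>0$, the coverage probability along the subsequence is therefore at least
\[
\pr\{|\psi_n(U_n)|\le c_\beta-\epsilon\mid M\le a_n\}-o(1)\ge\pr\{|\psi_n(U)|\le c_\beta-2\epsilon\}-o(1).
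\]
The last inequality uses a coupling with $U_n-U\to0$ in probability, and the Lipschitz property.

It remains to show that, for every $y>0$,
\begin{equation}\label{eq:band}
\pr\{|\psi_n(U)|\le y\}\ge\min_z\pr(|U_z|\le y)\ge2\Phi(y)-1 .
\end{equation}
Put $V=U_1-U_0$. Gaussian regression gives $U_1=S+\theta V$ and $U_0=S+(\theta-1)V$, with $S$ centered Gaussian and independent of $V$. Then
\[
\psi_n(U)=S+\psi_n(\theta V,(\theta-1)V),
\]
and the last term is at most $\max(|\theta|,|\theta-1|)\,|V|$ in absolute value. The probability $\pr(|S+s|\le y)$ is nonincreasing in $|s|$. Conditioning on $V$ proves \eqref{eq:band}. Letting $\epsilon\downarrow0$ proves (i). \qed

\subsection{Proof of Proposition~\ref{pro:lower}}

Here $m=n/2$, $t_m=0$, $\nu_1=-1$ and $\nu_0=1$.

\medskip\noindent\textbf{Part (i).}
Take $Y_i(0)=0$, so that $\rho_0(i)=i$. Choose $Y_i(1)\in\{0,1\}$ and $X_i\in\{-1,1\}$ so that $\one\{i\le m\}$, $Y_i(1)$ and $X_i$ divide the population into eight equal cells. Then $b_z=0$, $\langle u_1,u_0\rangle=0$ and $\sigma_*\ge1/2$.

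We have $\pr(\tau_\alpha^*\le0)=\pr(\xi_1\le0)=1/2$, while $\{\hat\tau_\alpha\le0\}=\{\sZ(u_1)\le0\}$. Exchanging the two arms preserves $M$ and changes the sign of $\sZ(u_1)$. Hence
\[
d_n\ge\tfrac12\pr\{\sZ(u_1)=0,\ M\le a\}.
\]
By Stirling's formula, $\pr\{\sZ(u_1)=0\}\ge cn^{-1/2}$. Given this event, $W$ is a stratified sum with mean zero and variance tending to one. By Lemma~\ref{lem:strat}, the conditional probability of $M\le a$ tends to $\pr(\chi_1^2\le a)>0$.

\medskip\noindent\textbf{Part (ii).}
Take
\[
Y_i(1)=Y_i(0)=\one\{i>m-\sqrt n\}+\one\{i>m+\sqrt n\}.
\]
Then $\kappa=|u_0|\ge1/2$. Put $V_\pm=\sZ(u_{0,m\pm\sqrt n})$. By \eqref{eq:switch}, $\{\hat\tau_\alpha\le-2\}=\{V_-\ge1,\ V_+>1\}$. Since $\xi_1=-\xi_0$, Lemma~\ref{lem:strat} gives
\[
\pr(\tau_\alpha^*\le-2)=\pr(\xi_0>1)=\pr(V_-\ge1)+O(n^{-1/2}).
\]
So $d_n\ge\pr(V_-\ge1,\ V_+\le1)-Cn^{-1/2}$.

By Lemma~\ref{lem:strat}, $n^{1/4}(V_+-V_-)$ converges in law to $\cN(0,2)$. It therefore lies in $[-2,-1]$ with probability at least $c$. Condition on any assignment of the middle $2\sqrt n$ units for which it does. Then $V_-$ is a linear statistic of a simple random sample, with mean $O(n^{-1/4})$ and variance tending to $1/4$. By Lemma~\ref{lem:strat}, it lies in $[1,1+n^{-1/4}]$ with probability at least $cn^{-1/4}-Cn^{-1/2}$. On that event, $V_-\ge1\ge V_+$.

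\medskip\noindent\textbf{Part (iii).}
Keep the ranks and covariates of part (i), and take
\[
y_0(j)=j/n,\qquad y_1(j)=j/n+\delta n^{-1/2}\one\{j>m\}.
\]
Then $\cE_n(\log n)\le\delta+n^{-1/2}$. With probability $1-O(1/n)$,
\[
\sqrt n(\tau_\alpha^*-\tau_\alpha)=\xi_1-\xi_0+\delta\one\{\xi_1>0\}+O(n^{-1/2}),
\]
where $\xi_1,\xi_0$ are independent centered normal variables with variances tending to $1/4$. Hence $\pr(\tau_\alpha^*\le\tau_\alpha)\le1/2-c\delta+Cn^{-1/2}$. By Theorem~\ref{thm:main}(i), the same bound holds for $\hat\tau_\alpha$ under ReM, with a larger $C$. The linear law gives probability $1/2$ to $(-\infty,0]$, which proves the claim. \qed

\end{document}
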